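\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Half}{\mathsf{Half}}
\newcommand{\Side}{\mathsf{Side}}
\newcommand{\Mask}{\mathsf{Mask}}
\renewcommand{\epsilon}{\varepsilon}

\title{\Large\bf Nonconvex Regression Is as Hard as Sparsification\\ for Quantum Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
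Liu and Ji solve regression problems with $m$ samples, dimension $n$ and row sparsity $r$ by first building a sparsifier, at a cost of $\widetilde O(r\sqrt{mn}/\epsilon)$ quantum queries.\footnote{The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $m$, $n$ and $1/\epsilon$.} A sparsifier preserves the objective at every point, which is far more than minimization asks for, and for least squares it is wasteful. We show that nothing can be saved once the loss fails to be convex. For \emph{every} fixed nonconvex proper loss, finding a $(1+\epsilon)$-approximate minimizer takes $\widetilde\Omega(\sqrt{mn}/\epsilon)$ row queries and $\widetilde\Omega(r\sqrt{mn}/\epsilon)$ entry queries, provided $m\ge n/\epsilon^2$ and $n\ge r=\Omega(\log^2(1/\epsilon))$. In this range, this determines the quantum query complexity of $\ell_p$ and $\gamma_p$ regression for $0<p<1$ in all four parameters. When the design matrix is known, $\widetilde\Omega(n/\epsilon^2)$ label queries are necessary, so active $\ell_p$ regression with $p<1$ has at most a polylogarithmic quantum speedup. The row and label bounds also cover the Tukey, Cauchy and Welsch losses. The proof hides a codeword in the Fourier coefficients of the labels and shows that any nonconvex loss can be made to search for it.
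\end{abstract}

\section{Introduction}

The loss function of a regression model decides how much influence an outlier has. A convex loss that is not constant grows at least linearly in some direction, so robust statistics often turns to nonconvex ones, such as $\ell_p$ with $p<1$ and the losses of Tukey and Cauchy. Many nonconvex objectives compress just as well as convex ones: Jambulapati, Lee, Liu and Sidford~\cite{JLLS} showed that $\widetilde O(n/\epsilon^2)$ reweighted samples preserve the objective up to a factor $1\pm\epsilon$ under growth conditions that make no reference to convexity.

Quantum algorithms can find such a sparsifier without reading most of the data. This was shown for graphs by Apers and de Wolf~\cite{AdW} and for matrices by Apers and Gribling~\cite{AG}, and was applied to least squares by Song, Yin and Zhang~\cite{SYZ}. Liu and Ji~\cite{LJ} extended it to the losses of~\cite{JLLS}. Their algorithm makes $\widetilde O(\sqrt{mn}/\epsilon)$ queries to whole rows and then minimizes the sparsifier.

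There are good reasons to suspect that a minimizer is cheaper than this. For least squares, $\widetilde O(n/\epsilon)$ leverage score samples suffice~\cite{DMMS}, and they can be drawn with $\widetilde O(\sqrt{mn/\epsilon})$ row queries~\cite{AG,Ham}. For any loss, the objective at a given point can be estimated to relative error $\epsilon$ with $O(\sqrt{m/\epsilon})$ queries~\cite{vAGN}. Moreover, the known lower bounds for sparsifiers and sketches~\cite{AdW,LWW} rest on the output containing about $n/\epsilon^2$ bits of the input, whereas a minimizer is only $n$ numbers. This leads to the following question.
\begin{center}
\textit{For which losses does finding one near-optimal point cost a quantum algorithm\\ as much as learning the whole objective?}
\end{center}

We prove that this happens for all the nonconvex ones. The problem we study is the following.

\begin{definition}[$f$-Regression]
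Fix a loss $f:\RR\to\RR_+$. Given a matrix $A\in\RR^{m\times n}$ with rows $a_i$, labels $b\in\RR^m$ and $\epsilon>0$, output with probability at least $2/3$ a point $x$ such that
\[
F(x)\le(1+\epsilon)\inf_{x'\in\RR^n}F(x'),\qquad F(x):=\sum_{i=1}^m f(\ip{a_i}{x}-b_i).
\]
\end{definition}

\subsection{Our results}

Liu and Ji call $f$ \emph{proper} if, for some $L,\theta,c>0$, the function $h=\sqrt f$ satisfies $|h(t)-h(t')|\le Lh(t-t')$ and $h(\lambda t)\ge c\lambda^\theta h(t)$ for all $t,t'$ and all $\lambda\ge1$. Their main examples, for $0<p\le2$, are $\ell_p(t)=|t|^p$ and the function $\gamma_p$, which equals $\frac p2t^2$ for $|t|\le1$ and $|t|^p-1+\frac p2$ otherwise. We work with a larger class, which contains every nonzero proper loss (Lemma~\ref{lem:proper}) and also allows bounded losses.

\begin{definition}[Admissible Loss]
A loss $f:\RR\to\RR_+$ is \emph{admissible} if $f(0)=0<\liminf_{|t|\to\infty}f(t)$ and there are $C,\theta>0$ such that
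\[
f(t)\le C(1+t^2)\quad\text{and}\quad |f(t)-f(t')|\le C(1+t^2)|t-t'|^\theta\qquad\text{whenever }|t-t'|\le1.
\]
\end{definition}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Let $f$ be admissible and not convex. For small $\epsilon$, $n=\Omega(\log^2(1/\epsilon))$ and $m\ge n/\epsilon^2$, every quantum algorithm for $f$-regression makes $\widetilde\Omega(\sqrt{mn}/\epsilon)$ row queries. Even if it knows $A$, it makes $\widetilde\Omega(n/\epsilon^2)$ label queries. If $f$ is proper and the row sparsity is $r=\Omega(\log^2(1/\epsilon))$, it makes $\widetilde\Omega(r\sqrt{mn}/\epsilon)$ entry queries.
\end{theorem}

The same loss $f$ is used in every row, with no weights, and a single violation of convexity anywhere on the line is enough. Table~\ref{tab} lists the consequences.

\begin{table}[htb]
\centering\small
\caption{Quantum query complexity of nonconvex regression in the parameter range of Theorem~\ref{thm:main}.}\label{tab}
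\medskip
\begin{tabular}{llll}
\toprule
\textbf{Loss}&\textbf{Queries}&\textbf{Upper bound (previous)}&\textbf{Lower bound (this work)}\\
\midrule
$\ell_p,\gamma_p$ with $p<1$&rows&$\widetilde O(\sqrt{mn}/\epsilon)$ \cite{LJ}&$\widetilde\Omega(\sqrt{mn}/\epsilon)$\\
$\ell_p,\gamma_p$ with $p<1$&entries&$\widetilde O(r\sqrt{mn}/\epsilon)$ \cite{LJ}&$\widetilde\Omega(r\sqrt{mn}/\epsilon)$\\
$\ell_p$ with $p<1$&labels&$\widetilde O(n/\epsilon^2)$, classical \cite{MMWY}&$\widetilde\Omega(n/\epsilon^2)$\\
Tukey, Cauchy, Welsch&rows&&$\widetilde\Omega(\sqrt{mn}/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

We know of no earlier quantum lower bound for these problems beyond those inherited from search and approximate counting. Chen and de Wolf~\cite{CdW} proved lower bounds for Lasso and ridge regression with additive error. Lower bounds for general optimization~\cite{GKNS,ZL,SZ,Chi,ACF} concern other objectives, accessed through value, gradient or matrix-vector oracles. For agnostic learning, a $1/\epsilon^2$ rate is known to be necessary given quantum examples~\cite{AdW18}, or given a state preparation unitary without its inverse~\cite{IYM}. Those two models rule out amplitude amplification, while ours allows it. Our argument makes no claim about convex losses or about dimensions below $\log^2(1/\epsilon)$.

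\subsection{Techniques}

\paragraph{A codeword hidden in the spectrum.}
We first construct a function of $O(\log^2M)$ Boolean variables that is linear in $M\approx1/\epsilon^2$ unknown signs, and whose maximization takes $\widetilde\Omega(M)$ queries. The signs are a random rounding of a Gaussian vector. In the planted case, a few hidden Fourier coefficients of that vector have signs that form a codeword. The codeword raises the maximum, but any $O(\log M)$ of these coefficients are still exactly Gaussian. Hiding a moment-matching distribution in unknown directions is an idea from statistical query lower bounds~\cite{DKS}.

\paragraph{Changing the basis in a query lower bound.}
Belovs and \v Spalek~\cite{BS} showed that a planted constraint with high independence is hard to detect when its own variables are queried. Here every query depends on all the Fourier coefficients at once. We purify the rounding, in the spirit of the recording technique~\cite{Zha}, so that the Hermite degree of the algorithm's state is a mixture of Poisson variables. Hermite degree is invariant under rotation, so the state involves few of the hidden coefficients. A hybrid argument carries this fact from the null distribution to the planted one.

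\paragraph{From a nonconvex loss to parities.}
A failure of convexity gives a double well, which pushes each variable towards $\pm1$, as in NP-hardness proofs for $\ell_p$ minimization~\cite{GJY}. Shifts and dilations of the loss also produce a sinusoid, by a quantitative form of universal approximation~\cite{LLPS}, and sinusoids of signed sums give parities. These gadgets have errors much larger than $\epsilon$. We arrange that the errors are either invariant under sign changes of the variables or multiplied by random signs, so they do not affect which well is best. Finally we take many independent copies and hide their rows among zeros, following~\cite{AdW}.

\section{Preliminaries}

\paragraph{Notations.}
Logarithms are in base two. A \emph{signed monomial} is a function $\pm\prod_{j\in S}\sigma_j$. Functions on $\{\pm1\}^d$ are extended multilinearly to $[-1,1]^d$. Constants $c,C>0$, and those hidden in asymptotic notation, depend only on $f$ and may change between occurrences.

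\paragraph{Quantum computational model.}
A \emph{row query} returns $(a_i,b_i)$, and a \emph{label query} returns $b_i$. An \emph{entry query}, as in~\cite{LJ}, returns one entry of $A$ or $b$, or the position of the $j$-th nonzero entry of a row. Queries are unitary, their inverses and controlled versions are available, and all other computation is free. Each of our hard families is finite, so its entries come from a finite alphabet.

\paragraph{Composition and direct products.}
Let $Q(G)$ be the bounded-error quantum query complexity of a partial function $G$. In $G\circ H$, each input bit of $G$ is the value of $H$ on a separate input.

\begin{theorem}[Composition~\cite{HLS,LMRSS,Kim}]\label{thm:comp}
Let $G$ be a partial Boolean function, and let $H$ be a Boolean-valued partial function on strings over a finite alphabet. Then $Q(G\circ H)=\Omega(Q(G)Q(H))$, with an absolute constant.
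\end{theorem}

\begin{theorem}[Direct Product, {\cite[Theorem 1.1]{LR}} with $\delta=3/4$]\label{thm:dp}
For a partial function $G$ over a finite alphabet, computing $N$ independent instances of $G$ with success probability $(3/4)^{N/2}$ takes $\Omega(NQ(G))$ queries.
\end{theorem}

For Boolean-valued $G$, the same bound holds for algorithms that, with probability $2/3$, get all but at most $N/100$ instances right. This is immediate for $N<100$. For $N\ge100$, guessing the set of errors gives success probability at least $\frac23\,2^{-0.081N}\ge(3/4)^{N/2}$.

\section{A Hard Instance in Polylogarithmic Dimension}

This section builds a small regression problem whose solution requires almost as many queries as it has rows. Throughout, $M=2^q$ is sufficiently large, and $o(1)$ refers to $M\to\infty$.

\subsection{Maximizing a sum of parities}

The source of hardness does not depend on the loss. The following theorem is proved in Appendix~\ref{app:parity}.

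\begin{theorem}[Hidden Codeword]\label{thm:parity}
There are $d\le6q^2$, functions $\chi_1,\dots,\chi_{2M}$ on $\{\pm1\}^d$, each an average of signed monomials, and distributions $\cD_{+1},\cD_{-1}$ on $\{\pm1\}^{2M}$ with the following properties. Write $\Psi_y=\sum_iy_i\chi_i$.
\begin{enumerate}
\item Both distributions have density at most $2^{500q^2}$ with respect to the uniform distribution.
\item For $s\in\{\pm1\}$ and $y\sim\cD_s$, with probability $1-o(1)$,
\begin{equation}\label{eq:gap}
\max_{\sigma:\,\sigma_1=s}\Psi_y(\sigma)\ge0.4\sqrt M,\qquad
\max_{\sigma:\,\sigma_1=-s}\Psi_y(\sigma)\le0.2\sqrt M,\qquad
\max_\sigma|\Psi_y(\sigma)|\le2\sqrt M.
\end{equation}
\item A quantum algorithm making at most $cM/q$ queries to $y$ distinguishes $\cD_{+1}$ from $\cD_{-1}$ with advantage $O(1/M)$, where $c>0$ is absolute.
\end{enumerate}
\end{theorem}

\subsection{Gadgets from a nonconvex loss}

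The next three lemmas are proved in Appendix~\ref{app:gadgets}. Nonconvexity is used only in the last two.

\begin{lemma}\label{lem:proper}
A proper loss that is not identically zero is admissible and tends to infinity as $|t|\to\infty$.
\end{lemma}

\begin{lemma}[Double Well]\label{lem:well}
Let $f$ be admissible and not convex. There are $R\ge2$ and a random function $\omega(t)$, a sum of at most $C$ terms $f(\alpha t-\beta)$ with $|\alpha|,|\beta|\le C$, such that $W:=\EE\,\omega$ is even and
\[
W(t)\ge W(1)+c\min\{1,(|t|-1)^2\}\qquad\text{for all }t.
\]
Moreover, every realization satisfies $\omega(t)\ge W(1)+c$ for $|t|\ge R$.
\end{lemma}

\begin{lemma}[Sinusoid]\label{lem:wave}
Let $f$ be admissible and not convex. There is $c_0>0$ such that for all $\Lambda\ge1$ and $\vartheta\in\RR$ there is a random triple $(\alpha,\beta_{+1},\beta_{-1})$, with $|\alpha|\le C$ and $|\beta_{\pm1}|\le C\Lambda$, satisfying
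\[
\tfrac12\EE\big[f(\alpha t-\beta_{-1})-f(\alpha t-\beta_{+1})\big]=\frac{c_0}{\Lambda}\cos\Big(\frac{\pi t}2-\vartheta\Big)+O(\Lambda^{-2})\qquad\text{for }|t|\le\Lambda .
\]
\end{lemma}

\subsection{The regression block}

Together the gadgets turn $\Psi_y$ into a regression objective in which only the labels depend on $y$. The proof is in Appendix~\ref{app:block}.

\begin{theorem}[Regression Block]\label{thm:block}
Let $f$ be admissible and not convex, and put $P=q^{42}$. There are a partial function $\Half$ from $\{\pm1\}^{2M}$ to $\{\pm1\}$ with $Q(\Half)=\Omega(M/q)$, a matrix with at most $PM$ rows and $d\le6q^2$ columns, and labels $b(y)$, such that the following hold.
\begin{enumerate}
\item Each label depends on at most one bit of $y$, and each bit affects at most $P$ labels.
\item For $y$ in the domain of $\Half$, the objective $F_y$ has $\inf F_y\le PM$, and every $x$ with $F_y(x)\le\inf F_y+\sqrt M$ has $\sgn x_1=\Half(y)$.
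\end{enumerate}
\end{theorem}

\section{Quantum Lower Bounds for Nonconvex Regression}

\subsection{The main theorem}

Independent copies of the block supply the dependence on $n$. Hiding their rows among zeros supplies the dependence on $m$, and secret sharing each row among its entries supplies the dependence on $r$. Appendix~\ref{app:main} gives the details.

\begin{theorem}[Lower Bounds for Nonconvex Regression]\label{thm:main}
Let $f$ be admissible and not convex. There are $\epsilon_0,C>0$ such that the following hold whenever $\epsilon\le\epsilon_0$, $n\ge C\log^2(1/\epsilon)$ and $m\ge n/\epsilon^2$. Put $\Delta=\log^C(1/\epsilon)$.
\begin{enumerate}
\item For some fixed, known $A\in\RR^{m\times n}$, $f$-regression takes at least $n/(\epsilon^2\Delta)$ quantum label queries.
\item On $m\times n$ matrices, $f$-regression takes at least $\sqrt{mn}/(\epsilon\Delta)$ quantum row queries.
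\item If $f$ is proper and $C\log^2(1/\epsilon)\le r\le n$, then on $m\times n$ matrices of row sparsity $r$, $f$-regression takes at least $r\sqrt{mn}/(\epsilon\Delta)$ quantum entry queries.
\end{enumerate}
\end{theorem}

If instead $n/\epsilon_0^2\le m<n/\epsilon^2$, applying the theorem with accuracy $\sqrt{n/m}$ gives $\widetilde\Omega(m)$ row queries and, for proper $f$, $\widetilde\Omega(mr)$ entry queries. Reading the whole input is then essentially optimal. The instances in part 3 use very large entries, which the model of~\cite{LJ} permits. In parts 1 and 2 all entries have magnitude $O(\log^3(1/\epsilon))$.

\subsection{Applications}

For $0<p<1$, both $\ell_p$ and $\gamma_p$ are proper and nonconvex. For these losses, the algorithm of~\cite[Section 4]{LJ} finds an $\epsilon$-approximate sparsifier with $\widetilde O(\sqrt{mn}/\epsilon)$ accesses to rows, each costing $O(r)$ entry queries. Minimizing the sparsifier takes no further queries, although it is NP-hard in general~\cite{GJY}.

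\begin{corollary}[$\ell_p$ and $\gamma_p$ Regression]
Fix $0<p<1$. In the range of Theorem~\ref{thm:main}, $\ell_p$ and $\gamma_p$ regression have quantum query complexity $\widetilde\Theta(\sqrt{mn}/\epsilon)$ with row queries and $\widetilde\Theta(r\sqrt{mn}/\epsilon)$ with entry queries.
\end{corollary}

In active regression, $A$ is known and only labels are charged. For $0<p<1$, Musco, Musco, Woodruff and Yasuda~\cite{MMWY} solve active $\ell_p$ regression with $\widetilde O(n/\epsilon^2)$ classical queries.

\begin{corollary}[Active Regression]
Fix $0<p<1$. In the range of Theorem~\ref{thm:main}, the classical and quantum label complexities of $\ell_p$ regression are both $\widetilde\Theta(n/\epsilon^2)$.
\end{corollary}

The standard redescending losses are not proper. They are, however, Lipschitz, admissible and nonconvex.

\begin{corollary}[Robust Regression]
Parts 1 and 2 of Theorem~\ref{thm:main} hold for $\min\{t^2,1\}$, Tukey's biweight, the Cauchy loss $\ln(1+t^2)$ and the Welsch loss $1-e^{-t^2}$.
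\end{corollary}

Finally, $t^2(1+\eta\sin t)$ is admissible and nonconvex for every $\eta\in(0,1)$. Thus an arbitrarily small relative perturbation of the square loss raises the row complexity from $\widetilde O(\sqrt{mn/\epsilon})$ to $\widetilde\Omega(\sqrt{mn}/\epsilon)$ as $\epsilon\to0$.

\appendix

\section{Proof of Theorem~\ref{thm:parity}}\label{app:parity}

We construct a planted distribution on $M$ bits, show that it is hard to distinguish from uniform, and then place it in one of the two halves of $y$.

\subsection{The planted distribution}

Index the coordinates of $\RR^M$ by $\FF_2^q$, and let $h_j(i)=M^{-1/2}(-1)^{\ip ij}$ be the orthonormal Fourier basis. Let $k$ be the power of two in $[250q^2,500q^2)$. Write $\FF_2^q=\FF_2^{\log k}\times\FF$, where $\FF$ is the field with $M/k$ elements, and fix distinct points $e_l\in\FF$ for $l\in\FF_2^{\log k}$.

A \emph{seed} is a pair of polynomials $\zeta,\zeta'$ over $\FF$, of degrees less than $q$ and less than $4q$ respectively. We write the bits of their coefficients as a string $\sigma$ of at most $5q^2$ signs. The seed determines positions and signs
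\[
j_l=(l,\zeta(e_l)),\qquad w_l=(-1)^{\text{first bit of }\zeta'(e_l)}.
\]
For a uniform seed, the $k$ positions are distinct and $q$-wise independent, and each is uniform on its own block of $M/k$ indices. The signs are uniform, $4q$-wise independent, and independent of the positions. Put
\[
u_\sigma=\sum_lw_lh_{j_l},\qquad
\Phi_y(\sigma)=\frac{\sqrt M}{k}\ip{u_\sigma}{y}=\sum_iy_i\cdot\frac1k\sum_lw_l(-1)^{\ip i{j_l}}.
\]
Evaluating a polynomial at $e_l$ is $\FF_2$-linear in its coefficients. Hence each $w_l(-1)^{\ip i{j_l}}$ is a signed monomial in $\sigma$.

Let $g$ be a standard Gaussian vector in $\RR^M$, with Fourier coefficients $z_j=\ip{h_j}{g}$. Given $g$, draw independent signs $y_i$ with means $\sin g_i$. Then $y$ is uniform. To define the planted distribution $\cD$, choose a uniform seed and run the same experiment conditioned on $\sgn z_{j_l}=w_l$ for all $l$. This event has probability $2^{-k}$, so $\cD$ has density at most $2^k$.

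\begin{lemma}\label{lem:signal}
With probability $1-o(1)$, a uniform $y$ has $\max|\Phi_y|\le0.2\sqrt M$. With probability $1-o(1)$, $y\sim\cD$ has $\max\Phi_y\ge0.4\sqrt M$ and $\max|\Phi_y|\le2\sqrt M$.
\end{lemma}

\begin{proof}
Since $\|u_\sigma\|_2^2=k$, Hoeffding's inequality gives, for uniform $y$,
\[
\Pr\big[\max|\Phi_y|>\tau\sqrt M\big]\le2^{5q^2+1}e^{-\tau^2k/2}.
\]
This is $o(1)$ for $\tau=0.2$ and $o(2^{-k})$ for $\tau=2$, which proves both upper bounds.

For the lower bound, fix the planted seed and write $u=u_\sigma$. The conditioned Gaussian can be generated from a standard one $g^0$, with coefficients $z^0_j$, as
\[
g=g^0+\sum_l\delta_lh_{j_l},\qquad\delta_l=w_l|z^0_{j_l}|-z^0_{j_l}.
\]
All errors below are bounded in expected absolute value. Rounding changes $\sum_iu_i\sin g_i$ into $\ip uy$ with error $O(\sqrt k)$. By Taylor's theorem,
\[
\sum_iu_i\sin g_i=\sum_iu_i\sin g^0_i+\sum_{l,l'}w_l\delta_{l'}\sum_ih_{j_l}(i)h_{j_{l'}}(i)\cos g_i^0+O\Big(\|u\|_\infty\sum_l\delta_l^2\Big).
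\]
The first term is $O(\sqrt k)$, and the last is $O(k^2/\sqrt M)$. The inner sum in the middle term has mean $e^{-1/2}\mathbf 1[l=l']$ and variance at most $1/M$. By Cauchy--Schwarz, replacing it by its mean costs $O(k^2/\sqrt M)$ in total. Finally, $\sum_lw_l\delta_l=k\sqrt{2/\pi}+O(\sqrt k)$. Thus $\ip uy/k$ converges in probability to $\sqrt{2/(\pi e)}>0.48$.
\end{proof}

\subsection{Indistinguishability}

\begin{lemma}\label{lem:hard}
An algorithm making $T\le qM/(16ek)$ queries distinguishes $\cD$ from uniform with advantage $O(1/M)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Purification.}
We may assume that the algorithm alternates fixed unitaries $U_t$ with phase queries $\ket i\mapsto y_i\ket i$, where one extra index has phase $1$. Its state after $t$ queries is $\sum_{|S|\le t}v_{t,S}\prod_{i\in S}y_i$, and Parseval's identity gives $\sum_S\|v_{t,S}\|^2=1$.

Adjoin $M$ qubits in the state $\ket{0^M}$. In each query, replace $y_i$ by
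\[
Y_i(g)=\sin(g_i)Z_i+\cos(g_i)X_i,
\]
where $Z_i,X_i$ are Pauli operators on qubit $i$. Call the resulting query unitary $\mathcal O(g)$. The $Y_i(g)$ are commuting Hermitian unitaries, and measuring them on $\ket{0^M}$ gives independent signs with means $\sin g_i$. Hence the acceptance probability given $g$ is $\|\Pi\psi_T(g)\|^2$, where $\Pi$ is the accepting projector and
\[
\psi_t(g)=\sum_Sv_{t,S}\otimes\prod_{i\in S}Y_i(g)\ket{0^M},\qquad \psi_{t+1}=U_{t+1}\mathcal O\psi_t.
\]
Each $\psi_t(g)$ is a unit vector.

\textbf{Step 2: Hermite degree.}
Let $g,g'$ be $\rho$-correlated standard Gaussian vectors. On one qubit, the inner product of $Y_i(g)\ket0$ with $Y_i(g')\ket0$ is $\cos(g_i-g_i')$, which has mean $e^{-(1-\rho)}$. Its inner product with $\ket0$ is $\sin g_i$, which has mean zero. Therefore
\[
\EE\ip{\psi_t(g)}{\psi_t(g')}=\sum_S\|v_{t,S}\|^2e^{-|S|(1-\rho)}.
\]
Expand $\psi_t$ in the orthonormal Hermite basis of the \emph{rotated} variables $z$, with coefficients $\widehat\psi_t(\nu)$. The left side equals $\sum_\nu\rho^{|\nu|}\|\widehat\psi_t(\nu)\|^2$. So under the weights $\|\widehat\psi_t(\nu)\|^2$, the degree $|\nu|$ is a mixture of Poisson variables with means at most $T$. In particular,
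\begin{equation}\label{eq:poisson}
\sum_\nu\binom{|\nu|}{q}\|\widehat\psi_t(\nu)\|^2\le\frac{T^q}{q!}.
\end{equation}

\textbf{Step 3: Truncating the state.}
Fix the set $I=\{j_l\}$ of planted positions. Let $\|\cdot\|_0$ be the $L_2$ norm under the standard Gaussian law. Let $\|\cdot\|_I$ be the $L_2$ norm under the planted law of $g$ given $I$, with $w$ still random. Say that a function has \emph{order} at most $D$ if it is a finite sum of square-integrable functions, each depending on at most $D$ of the variables $z_j$ with $j\in I$, and arbitrarily on the other variables.

Under the planted law, any $4q$ of the variables in $I$, together with all those outside $I$, are independent standard Gaussians. Expanding the square gives
\begin{equation}\label{eq:iso}
\|\phi\|_I=\|\phi\|_0\qquad\text{for every $\phi$ of order at most }2q.
\end{equation}
Let $E_j$ integrate out $z_j$ under the standard Gaussian law, and define
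\[
\widetilde\psi_t=\sum_{S\subseteq I,\ |S|<q}\ \prod_{j\in S}(1-E_j)\prod_{j\in I\setminus S}E_j\ \psi_t,\qquad
\eta_t=\|\psi_t-\widetilde\psi_t\|_0.
\]
The function $\widetilde\psi_t$ has order less than $q$, and its norm is at most $(2k)^q$ at every point. The difference $\psi_t-\widetilde\psi_t$ consists of the Hermite terms that involve at least $q$ variables of $I$. Any $q$ given indices lie in $I$ with probability at most $(k/M)^q$. A union bound and \eqref{eq:poisson} give
\begin{equation}\label{eq:eta}
\EE_I\,\eta_t^2\le\frac{(Tk/M)^q}{q!}\le\Big(\frac{eTk}{qM}\Big)^q\le16^{-q}=M^{-4}.
\end{equation}

\textbf{Step 4: Truncating the query.}
Write $g_i=g_i^{\rm in}+g_i^{\rm out}$, where $g_i^{\rm in}=\sum_{j\in I}h_j(i)z_j$. Obtain $\widetilde{\mathcal O}$ from $\mathcal O$ by replacing each $Y_i$ with its Taylor polynomial of degree $q-1$ in $g_i^{\rm in}$. Then $\widetilde{\mathcal O}\widetilde\psi_t$ has order at most $2q$. Every derivative of $Y_i$ has operator norm one, and the query is block diagonal in $i$. So pointwise
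\[
\|\mathcal O-\widetilde{\mathcal O}\|\le\max_i|g_i^{\rm in}|^q\le\Big(M^{-1/2}\sum_{j\in I}|z_j|\Big)^q.
\]
Under both laws, each $z_j$ has $L_{2q}$ norm at most $\sqrt{2q}$. Hence in both norms, for large $M$,
\begin{equation}\label{eq:taylor}
\|(\mathcal O-\widetilde{\mathcal O})\widetilde\psi_t\|\le\big(2k^2\sqrt{2q/M}\big)^q\le M^{-2}.
\end{equation}

\textbf{Step 5: The hybrid argument.}
The function $\phi_t=U_{t+1}\widetilde{\mathcal O}\widetilde\psi_t-\widetilde\psi_{t+1}$ has order at most $2q$, and
\[
\psi_{t+1}-\widetilde\psi_{t+1}=U_{t+1}\mathcal O(\psi_t-\widetilde\psi_t)+U_{t+1}(\mathcal O-\widetilde{\mathcal O})\widetilde\psi_t+\phi_t.
\]
The operator $U_{t+1}\mathcal O(g)$ is unitary for every $g$, so it preserves both norms. Taking $\|\cdot\|_0$ in this identity and using \eqref{eq:taylor} gives $\|\phi_t\|_0\le\eta_t+\eta_{t+1}+M^{-2}$. Taking $\|\cdot\|_I$ and using \eqref{eq:iso} then gives
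\[
\|\psi_{t+1}-\widetilde\psi_{t+1}\|_I\le\|\psi_t-\widetilde\psi_t\|_I+\eta_t+\eta_{t+1}+2M^{-2}.
\]
Since $\psi_0=\widetilde\psi_0$, \eqref{eq:eta} implies $\EE_I\|\psi_T-\widetilde\psi_T\|_I\le4T/M^2$. By \eqref{eq:iso} again, $\|\Pi\widetilde\psi_T\|_I=\|\Pi\widetilde\psi_T\|_0$. It follows that
\[
\EE_I\big|\|\Pi\psi_T\|_I-\|\Pi\psi_T\|_0\big|\le(4T+1)/M^2.
\]
Both norms are at most one, so the acceptance probabilities differ by at most twice this amount.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Write $y=(y^{+1},y^{-1})$. Under $\cD_s$, draw $y^s$ from $\cD$ and $y^{-s}$ independently and uniformly. Prepend a variable $\sigma_1$ to the seed $\sigma'$, and set
\[
\Psi_y(\sigma_1,\sigma')=\frac{1+\sigma_1}2\,\Phi_{y^{+1}}(\sigma')+\frac{1-\sigma_1}2\,\Phi_{y^{-1}}(\sigma').
\]
The coefficient of each bit of $y$ is an average of $2k$ signed monomials. Part 1 holds because $k<500q^2$, and part 2 follows from Lemma~\ref{lem:signal}. An algorithm can sample the uniform half itself, so Lemma~\ref{lem:hard} shows that each $\cD_s$ is indistinguishable from uniform. This gives part 3.
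\end{proof}

\section{Proofs of Lemmas~\ref{lem:proper}, \ref{lem:well} and~\ref{lem:wave}}\label{app:gadgets}

\begin{proof}[Proof of Lemma~\ref{lem:proper}]
Let $h=\sqrt f$. Lower homogeneity gives $h(0)=0$ and $h(t)=O(|t|^\theta)$ for $|t|\le1$. The auto-Lipschitz condition then gives $|h(t)-h(t')|=O(|t-t'|^\theta)$ for $|t-t'|\le1$, and hence $h(t)=O(1+|t|)$. Both inequalities in the definition of admissibility follow. The same condition gives $h(t)\le Lh(-t)$, so $h$ is positive somewhere on each half-line. By lower homogeneity it tends to infinity in both directions.
\end{proof}

For the other two lemmas we smooth $f$ in both shift and scale. Let $\varphi$ be a smooth probability density supported in a small interval around zero, inside $[-\frac12,\frac12]$, and set
\begin{equation}\label{eq:smooth}
\bar f(t)=\iint f(\alpha t-\beta)\,\varphi(\alpha-1)\varphi(\beta)\,d\alpha\,d\beta .
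\end{equation}
This function is smooth and nonnegative, and it converges pointwise to $f$ as the interval shrinks. A pointwise limit of convex functions is convex, so we can fix $\varphi$ such that $\bar f$ is not convex.

\begin{proof}[Proof of Lemma~\ref{lem:well}]
Since $f$ is continuous and not convex, there are $u,v$ with $f(u+v)+f(u-v)<2f(u)$. Choose an integer $N$ with $N\liminf_{|t|\to\infty}f(t)>f(u)$, and let
\[
W_0(t)=f(u+t)+f(u-t)+Nf(at)+Nf(-at).
\]
For small $a>0$ we have $W_0(v)<W_0(0)<\liminf_{|t|\to\infty}W_0(t)$. So there are $0<t_0<t_1$ and $\gamma>0$ such that $W_0(t)\ge\min W_0+2\gamma$ unless $t_0<|t|<t_1$.

The minima of $W_0$ may be flat, so we perturb it. The function $\bar f$ is nonnegative and nonconstant, hence not concave, and $\bar f''(u')>0$ for some $u'$. For small $a'>0$, the even function
\[
V(t)=\bar f(u'+a't)+\bar f(u'-a't)
\]
has $V'>0$ on $[t_0,t_1]$. The function $\mu(\lambda)=\inf_t(W_0(t)+\lambda V(t))$ is concave for $\lambda\ge0$, so it has a second-order Taylor expansion at almost every point. Choose such a point $\lambda\in(0,1)$ with $\lambda V(t_1)\le\gamma$, and put $W=W_0+\lambda V$. Then
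\begin{equation}\label{eq:outside}
W(t)\ge W_0(t)\ge\mu(\lambda)+\gamma\qquad\text{unless }t_0<|t|<t_1.
\end{equation}
For all $t$ and all sufficiently small $|s|$,
\[
W(t)+sV(t)\ge\mu(\lambda+s)\ge\mu(\lambda)+s\mu'(\lambda)-Cs^2.
\]
For $t\in[t_0,t_1]$, take $s$ to be a small constant times $\mu'(\lambda)-V(t)$. This gives
\[
W(t)-\mu(\lambda)\ge c\,(V(t)-\mu'(\lambda))^2.
\]
A positive minimizer $t^*$ of $W$ therefore has $V(t^*)=\mu'(\lambda)$. Since $V'>0$ on $[t_0,t_1]$, we get $W(t)-W(t^*)\ge c(t-t^*)^2$ there.

Let $\omega$ consist of $W_0$ and, with probability $\lambda$, two further terms obtained from $V$ by sampling $(\alpha,\beta)$ in \eqref{eq:smooth}. Then $\EE\,\omega=W$ and $\omega\ge W_0$. Rescaling $t$ so that $t^*=1$, and using \eqref{eq:outside}, proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wave}]
Let $\kappa$ be the fourth derivative of $\bar f$. Then
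\begin{equation}\label{eq:kappa}
\kappa(t)=\iint f(\alpha t-\beta)\,\alpha^4\varphi(\alpha-1)\varphi^{(4)}(\beta)\,d\alpha\,d\beta.
\end{equation}
It is not identically zero, because a nonnegative polynomial of degree at most three is convex. For $|t|\ge1$, write
\[
\bar f(t)=\int(f*\varphi)(s)\,|t|^{-1}\varphi(s/t-1)\,ds.
\]
The fourth $t$-derivative of the kernel $|t|^{-1}\varphi(s/t-1)$ is $O(|t|^{-5})$ and is supported on $|s|\le2|t|$, where $f*\varphi=O(t^2)$. Thus $\kappa(t)=O(t^{-2})$. So $\kappa$ is integrable, and $\widehat\kappa(\xi)=\int\kappa(s)e^{-\mathrm i\xi s}ds$ is nonzero for some $\xi>0$. With $a=\pi/(2\xi)$,
\[
\int_{-6a\Lambda}^{6a\Lambda}\kappa(at-s)e^{\mathrm i\xi s}\,ds=\widehat\kappa(\xi)e^{\mathrm i\pi t/2}+O(1/\Lambda)\qquad\text{for }|t|\le3\Lambda.
\]
Multiply by $e^{-\mathrm i\vartheta}/\widehat\kappa(\xi)$, take real parts, and substitute \eqref{eq:kappa}. We obtain a signed measure $\mu$ on $|\alpha|\le C$, $|\beta|\le C\Lambda$, of total variation at most $\Lambda/c_0$ for some $c_0=c_0(f)>0$, such that
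\[
\int f(\alpha t-\beta)\,d\mu=\cos(\pi t/2-\vartheta)+O(1/\Lambda)\qquad\text{for }|t|\le3\Lambda.
\]
Subtracting the same identity at $t-2$ gives, for $|t|\le\Lambda$,
\[
\tfrac12\int\big[f(\alpha t-\beta)-f(\alpha t-\beta-2\alpha)\big]d\mu=\cos(\pi t/2-\vartheta)+O(1/\Lambda).
\]
Draw $(\alpha,\beta)$ from $c_0|\mu|/\Lambda$, and output the zero triple with the remaining probability. Set $(\beta_{-1},\beta_{+1})=(\beta,\beta+2\alpha)$ where $\mu$ is positive, and swap the two where it is negative.
\end{proof}

\section{Proof of Theorem~\ref{thm:block}}\label{app:block}

Take $d$, $\chi_i$, $\Psi_y$ and $\cD_{\pm1}$ from Theorem~\ref{thm:parity}. Put $\Lambda=q^3$, $B=\Lambda^{10}$ and $\mathcal B=[-R,R]^d$. Then $P=\Lambda^{14}$ and $d=o(\Lambda)$. Write $s(x)=(\sin(\pi x_j/2))_{j\le d}$.

\textbf{Step 1: The rows.}
A \emph{signal row} for index $i$ is drawn as follows. Choose at random one of the signed monomials $\tau\prod_{j\in S}\sigma_j$ whose average is $\chi_i$. Let $a$ have uniform signs on $S$ and zeros elsewhere. Independently of $a$, draw $(\alpha,\beta_{+1},\beta_{-1})$ from Lemma~\ref{lem:wave} with $\vartheta=\pi|S|/2$. The row is $\alpha a$, and its label is $\beta_v$ with $v=y_i\tau\prod_{j\in S}a_j$.

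Taking real parts in $\mathrm i^{-|S|}\prod_{j\in S}\EE[a_je^{\mathrm i\pi a_jx_j/2}]$ shows that
\[
\EE_a\Big[\cos\Big(\frac{\pi\ip ax}2-\frac{\pi|S|}2\Big)\prod_{j\in S}a_j\Big]=\prod_{j\in S}s(x)_j.
\]
For $x\in\mathcal B$ we have $|\ip ax|\le\Lambda$. The expected loss of a signal row is therefore
\[
G_i(x)-y_i\Big(\frac{c_0}\Lambda\chi_i(s(x))+e_i(x)\Big),\qquad|e_i(x)|=O(\Lambda^{-2}).
\]
Here $G_i$ is the expected average of the losses for the two possible labels. Neither $G_i$ nor $e_i$ depends on $y$. The function $G_i$ is invariant under sign changes of the coordinates, and on $\mathcal B$ every signal row has loss in $[0,C\Lambda^2]$.

The instance consists of $B$ independent signal rows for each $i$, together with $B\Lambda^3M$ independent copies of the well $\omega(x_j)$ for each $j$. The number of rows and the value $F_y(1,\dots,1)$ are both $O(B\Lambda^3Md)$, hence at most $PM$. Part 1 of the theorem holds by construction. Define the sign-invariant function
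\[
G(x)=\sum_iG_i(x)+\Lambda^3M\sum_jW(x_j).
\]

\textbf{Step 2: Concentration.}
By admissibility, all the individual terms above are H\"older continuous on $\mathcal B$, with a fixed exponent and with constants polynomial in $\Lambda$. Up to an additive error of one, it is enough to control their sums on a grid of spacing $M^{-C}$. This grid has $e^{O(dq)}=e^{O(\Lambda)}$ points. We apply Hoeffding's inequality and a union bound twice.
\begin{enumerate}
\item[(a)] Fix $y$. With probability $1-o(1)$ over the rows, the total loss of the signal rows is within $C\Lambda^{5/2}\sqrt{BM}$ of its mean throughout $\mathcal B$. Also, for each $j$, the sum of the wells of $x_j$ is within $C\Lambda^2\sqrt{BM}$ of its mean throughout $[-R,R]$. These errors add up to $O(B\sqrt M/\Lambda^2)$.
\item[(b)] For uniform $y$, except with probability $e^{-\Lambda}$, we have $\sup_{\mathcal B}|\sum_iy_ie_i|\le C\Lambda^{-3/2}\sqrt M$. By the density bound in Theorem~\ref{thm:parity}, this also holds with probability $1-o(1)$ under each $\cD_s$.
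\end{enumerate}
By averaging, we can fix the rows so that (a) holds with probability $1-o(1)$ under both distributions. Set $\Half(y)=s$ if $y$ satisfies (a), (b) and \eqref{eq:gap} for the sign $s$. At most one sign qualifies, and $y\sim\cD_s$ has $\Half(y)=s$ with probability $1-o(1)$. Part 3 of Theorem~\ref{thm:parity} gives $Q(\Half)=\Omega(M/q)$. For every $y$ in the domain,
\begin{equation}\label{eq:land}
F_y(x)/B=G(x)-\frac{c_0}\Lambda\Psi_y(s(x))+o(\sqrt M/\Lambda)\qquad\text{uniformly on }\mathcal B.
\end{equation}

\textbf{Step 3: Near-minimizers are close to the hypercube.}
Let $D(x)=\sum_j\min\{1,(|x_j|-1)^2\}$. Drop the signal rows, use (a) for coordinates in $[-R,R]$, and use the last claim of Lemma~\ref{lem:well} for the other coordinates. This gives, for all $x\in\RR^d$,
\[
F_y(x)/B\ge\Lambda^3M\big(dW(1)+cD(x)\big)-\sqrt M.
\]
On the other hand, $F_y(1,\dots,1)/B\le\Lambda^3MdW(1)+O(\Lambda^2M)$. Hence $F_y(x)\le\inf F_y+\sqrt M$ implies $D(x)=O(1/\Lambda)$, and in particular $x\in\mathcal B$. The same comparison shows that a minimizer $x^*$ of $G$ on $\mathcal B$ has $D(x^*)=O(1/\Lambda)$.

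\textbf{Step 4: Reading the answer.}
Suppose $D(x)=O(1/\Lambda)$. By multilinearity, $\Psi_y(s(x))$ is the mean of $\Psi_y(\sigma)$ over independent signs $\sigma_j$ with means $s(x)_j$. The probability that $\sigma\ne\sgn x$ is $O(D(x))$, and $|\Psi_y|\le2\sqrt M$. So \eqref{eq:land} becomes
\[
F_y(x)/B=G(x)-\frac{c_0}\Lambda\Psi_y(\sgn x)+o(\sqrt M/\Lambda).
\]
Change the signs of $x^*$ to those of a maximizer of $\Psi_y$. This leaves $G$ unchanged, so \eqref{eq:gap} gives
\[
\inf F_y/B\le G(x^*)-(0.4-o(1))\,c_0\sqrt M/\Lambda.
\]
A point with $D(x)=O(1/\Lambda)$ and $\sgn x_1\ne\Half(y)$ has
\[
F_y(x)/B\ge G(x^*)-(0.2+o(1))\,c_0\sqrt M/\Lambda.
\]
Its value exceeds the infimum by $\Omega(B\sqrt M/\Lambda)$, which is more than $\sqrt M$. Together with Step 3, this proves part 2. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $M$ be the largest power of two with $200\epsilon P\sqrt M\le1$, where $P=\log^{42}M$. For small $\epsilon_0$, Theorem~\ref{thm:block} applies, and
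\[
M\ge\frac{\epsilon^{-2}}{\log^{O(1)}(1/\epsilon)},\qquad10PM\le\epsilon^{-2},\qquad d\le24\log^2(1/\epsilon).
\]
Take $N$ blocks on disjoint sets of variables, each with its own input $y$, and let $F$ be the sum of their objectives. Unused rows, labels and columns are zero. Since $\epsilon\inf F\le\epsilon NPM\le N\sqrt M/200$, any point with
\begin{equation}\label{eq:near}
F(x)\le(1+\epsilon)\inf F+1
\end{equation}
exceeds the infimum by at most $N\sqrt M/100$. Its signs therefore give the value of $\Half$ on all but at most $N/100$ blocks.

\textbf{Label queries.}
Take $N=\lfloor n/d\rfloor$. There are at most $NPM\le m$ rows, the matrix is fixed, and a label query can be simulated by $O(1)$ queries to the inputs $y$. Theorem~\ref{thm:dp} and the remark after it give the lower bound $\Omega(NM/\log M)$. This proves part 1.

\textbf{Row queries.}
Let $J=\lfloor m/(10NPM)\rfloor\ge1$. Let $\Side$ be the partial function on $2J$ bits, exactly one of which is marked, that reports which half contains the mark. The search lower bound~\cite{BBBV} gives $Q(\Side)=\Omega(\sqrt J)$.

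Keep the rows whose labels do not depend on $y$. For each bit $y_i$ of each block, replace the rows that depend on it by $2J$ \emph{slots} of $P$ rows each, and let $y_i$ be the value of $\Side$ on $2J$ new input bits, one per slot. An unmarked slot has zero rows and zero labels. The marked slot holds the rows of $y_i$, with the labels determined by the half in which the slot lies.

The objective is unchanged, and there are at most $N(PM+4JPM)\le m/2$ rows. Each row depends on at most one input bit. By Theorems~\ref{thm:comp} and~\ref{thm:dp}, the number of row queries is
\[
\Omega\big(N\,Q(\Half\circ\Side)\big)=\Omega\Big(\frac{NM\sqrt J}{\log M}\Big)=\Omega\Big(\frac{\sqrt{mNM/P}}{\log M}\Big).
\]
This proves part 2.

\textbf{Entry queries.}
We make the mark of a slot cost $\Omega(r)$ queries, using a real version of secret sharing~\cite{Sha}. Let $\rho=\lfloor r/2\rfloor\ge d$. Form $\lfloor n/(2\rho)\rfloor$ groups of $2\rho$ variables, and place $\lfloor\rho/d\rfloor$ blocks on the first $\rho$ variables of each group. We call the other $\rho$ variables auxiliary. Now $N=\Theta(n/d)$, and we define $J$ and the slots as above with this $N$.

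Within a group, regard a row together with its label as a vector $v\in\RR^{2\rho+1}$, with residual $\ip v{(x,-1)}$. Let $V$ be the $\rho\times(2\rho+1)$ matrix with $V_{lj}=j^{l-1}$. Any $\rho$ of its columns are linearly independent. List all vectors $v_1,\dots,v_Z$ that can occupy a row of a marked slot, and consider arrays
\[
(\beta v_e+V^\top\xi_e)_{e\le Z},\qquad\beta\in\{0,1\},\quad\xi_e\in\RR^\rho.
\]
Such an array determines $\beta$. Indeed, a nonzero $v_e$ vanishes on the $\rho$ auxiliary coordinates, so it is not in the row space of $V$.

For each $e$ and each set $S$ of $\rho$ coordinates, choose $\xi_{e,S}$ such that $V^\top\xi_{e,S}$ agrees with $v_e$ on $S$. Independently for each $e$, draw $\xi_e$ as a combination of the vectors $\xi_{e,S}$ and $(1,0,\dots,0)$, with independent uniform coefficients in $\{1,\dots,H\}$. Shifting $\xi_e$ by $\xi_{e,S}$ changes its law by at most $1/H$ in total variation. So the joint laws of any $\rho$ entries of the array, under $\beta=0$ and under $\beta=1$, are within $\rho/H$. Also, each entry is zero with probability at most $1/H$, because the first row of $V$ consists of ones.

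Let $\Mask$ be the partial function that returns $\beta$ on the arrays that arise in this way and have no zero entry. Consider an algorithm making $T\le\rho/2$ queries to the array, and expand its state over the sequence of queried positions. This writes its acceptance probability as a sum of at most $(Z(2\rho+1)+1)^{2T}$ terms. Each term has modulus at most one and depends on at most $\rho$ entries. The number of terms does not depend on $H$. For large $H$, therefore, no such algorithm computes $\Mask$, and $Q(\Mask)>\rho/2$.

Encode the mark of each slot by its own input to $\Mask$. A row that would be $v_e$ if the slot were marked is now the $e$-th vector of that array. These rows are nonzero on exactly the $2\rho\le r$ columns of their group, so queries for nonzero positions reveal nothing. Any other entry query costs $O(1)$ queries to the arrays. Finally, add to each group the $\rho$ rows of $\Gamma V$, for a large number $\Gamma$. There are still at most $m$ rows. Call the new objective $F'$.

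For any values of the block variables, the auxiliary variables can be chosen so that $V(x,-1)=0$ in every group, and then $F'=F$. Hence $\inf F'\le\inf F\le NPM$. Conversely, suppose $F'(x)\le2NPM$. Since $f$ tends to infinity by Lemma~\ref{lem:proper}, all residuals of $F'$ at $x$ are bounded independently of $\Gamma$. Thus $V(x,-1)\to0$ as $\Gamma\to\infty$, uniformly in $x$. Each masked residual differs from the original one by $\ip{\xi_e}{V(x,-1)}$, and there are only finitely many possible masks. By uniform continuity of $f$ on bounded intervals, one large $\Gamma$ ensures $F(x)\le F'(x)+1$ for all such $x$ and all instances.

A $(1+\epsilon)$-approximate minimizer of $F'$ therefore satisfies \eqref{eq:near}. By Theorems~\ref{thm:comp} and~\ref{thm:dp}, finding one takes
\[
\Omega\big(N\,Q(\Half\circ\Side\circ\Mask)\big)=\Omega\Big(\frac{r\sqrt{mNM/P}}{\log M}\Big)
\]
entry queries. This proves part 3. \qed

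\end{document}
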